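# A null state testable at a nearly parametric rate in quantum homodyne tomography with noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how fast a goodness-of-fit test can be in noisy quantum homodyne tomography when the null state is chosen favourably in the class $\mathcal R(B,r,L)$ of density matrices with entries bounded by $Le^{-B(j+k)^{r/2}}$. For $0<r<2$ and $L\ge1$, we construct a pure state in this class whose squared minimax separation rate against *all* quantum states is
$$n^{-1}\exp\{\Theta((\log n)^{\kappa})\},\qquad \kappa=\max(1/3,\;2-2/r),$$
at every detection efficiency $0<\eta<1$. The general upper bound known for this class decays more slowly than any power of $n$. No null in the class whose data densities have regular tails can improve the exponent $\kappa$. If $\eta<1/2$, no null in the class can do so, regular or not.

**AMS 2000 subject classifications:** Primary 62G10, 62G20; secondary 81V80.

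**Keywords and phrases:** Density matrix, goodness-of-fit test, local minimax rates, quantum homodyne tomography.

Detector losses add Gaussian noise to homodyne data, which makes the reconstruction of a quantum state severely ill-posed. Checking that a source emits one prescribed state may be much easier, since a density matrix is constrained by positivity. This paper measures how much easier it can be. Section 1 fixes the physical notation and introduces our null state. Section 2 describes the testing problem of Méziani [11] and reviews earlier work. Section 3 gives the test and the upper and lower bounds, which are proved in Section 4.

## 1. Physical background

### 1.1. States and quadratures

A state is a positive operator $\rho$ of trace one on $\mathbb L_2(\mathbb R)$, and $\mathcal Q$ denotes the set of all states. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms. Inner products are linear in the second argument.

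Let $\mathbf Q,\mathbf P$ be the position and momentum operators, $\mathbf a=(\mathbf Q+i\mathbf P)/\sqrt2$ and $\mathbf N=\mathbf a^*\mathbf a$. The Fock basis $(|k\rangle)_{k\ge0}$ satisfies $\mathbf a|k\rangle=\sqrt k\,|k-1\rangle$, and $\rho_{j,k}=\langle j|\rho|k\rangle$. Homodyne detection measures
$$\mathbf X_\phi=\mathbf Q\cos\phi+\mathbf P\sin\phi=(\mathbf ae^{-i\phi}+\mathbf a^*e^{i\phi})/\sqrt2 .$$

### 1.2. A lacunary state

Let $B>0$, $6/5\le r<2$, $\alpha=r/2$ and $w(x)=e^{-2Bx^\alpha}$. Let $M(k)$ be the largest power of $2$ not exceeding $\max(1,k^{1-\alpha})$. Define
$$S=\{k\ge0: M(k)\text{ divides }k\},\qquad \psi=\Big(\sum_{k\in S}w(k)\Big)^{-1/2}\sum_{k\in S}\sqrt{w(k)}\,|k\rangle,$$
and $\tau_{B,r}=|\psi\rangle\langle\psi|$. For $0<r<6/5$, put $\tau_{B,r}=\tau_{B,6/5}$. When $r=6/5$,
$$S=\{0,1,\dots,5\}\cup\{6,8,\dots,30\}\cup\{32,36,\dots,180\}\cup\{184,192,\dots\}\cup\cdots .$$

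We use two properties of $S$.

- **(S1)** Every element of $S\cap[k,\infty)$ is a multiple of $M(k)$.
- **(S2)** The gap following $k\in S$ is at most $\max(1,2k^{1-\alpha})$.

The first holds because $M$ is nondecreasing. For the second, if $k\ge1$, then $M(3k)\le2M(k)$, and one of $k+M(k)$ and $k+2M(k)$ is a multiple of $2M(k)$.

## 2. Problem formulation

### 2.1. Statistical model

We observe $n$ independent copies of $(Y,\Phi)$, where $Y=\sqrt\eta X+\sqrt{(1-\eta)/2}\,\xi$. The phase $\Phi$ is uniform on $[0,\pi]$, $X$ is the outcome of measuring $\mathbf X_\Phi$, and $\xi$ is an independent standard Gaussian variable. The efficiency $\eta\in(0,1)$ is known. Since $\mathbf X_{\phi+\pi}=-\mathbf X_\phi$, it is equivalent to take $\Phi$ uniform on $[0,2\pi]$, and we do so.

Put $Z=Y/\sqrt\eta$ and $s^2=(1-\eta)/(2\eta)$. Let $G$ be the $\mathcal N(0,s^2)$ density and $G_{y,\phi}=G(y-\mathbf X_\phi)$. With respect to $dy\,d\phi/2\pi$, the pair $(Z,\Phi)$ has density
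$$p_\rho(y,\phi)=\operatorname{Tr}(\rho\,G_{y,\phi}).$$
We extend $p_\rho$, $P_\rho$ and $E_\rho$ linearly in $\rho$, and write $p_u=p_{|u\rangle\langle u|}$ for a vector $u$. For positive operators, $H(\rho,\tau)=\|\sqrt{p_\rho}-\sqrt{p_\tau}\|_{\mathbb L_2}$ is the Hellinger distance.

The smoothness class is
$$\mathcal R(B,r,L)=\{\rho\in\mathcal Q:\ |\rho_{j,k}|\le Le^{-B(j+k)^{r/2}}\},\qquad 0<r\le2 .$$
By subadditivity of $x^\alpha$, the state $\tau_{B,r}$ belongs to $\mathcal R(B,r,L_0)$ for some $L_0<1$.

**Definition 1.** *A state $\tau$ has regular tails if there are $\gamma>0$ and a function $b$, bounded between two positive constants, such that $-\log p_\tau(y,\phi)\sim b(\phi)y^\gamma$ as $y\to+\infty$, uniformly in $\phi$.*

All the examples in [11, Table 1] have regular tails with $\gamma=2$. For the vacuum, coherent, squeezed and thermal states, $p_\tau(\cdot,\phi)$ is Gaussian. For the single photon, it is a Gaussian times a positive quadratic. For the cat state, it is within constant factors of a sum of two Gaussians, because $\eta<1$.

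### 2.2. Statistical tests

For a null state $\tau$, a set $\mathcal A\subset\mathcal Q$ and $\varphi>0$, let
$$\operatorname{Err}_n(\tau,\mathcal A,\varphi)=\inf_{\Omega_n}\Big\{P_\tau[\Omega_n=1]+\sup_{\rho\in\mathcal A,\ \|\rho-\tau\|_2\ge\varphi}P_\rho[\Omega_n=0]\Big\},$$
where the infimum is over all tests based on the $n$ observations. Our rates have the form
$$\varphi_n(c)^2=n^{-1}\exp\{c(\log n)^\kappa\},\qquad \kappa=\kappa(r)=\max(1/3,\,2-2/r).$$

Below, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\eta$, the class, the null state and parameters declared fixed.

### 2.3. Outline of results

For $1/2<\eta<1$ and $r<2$, Méziani [11] tests any null in $\mathcal R(B,r,L)$ against alternatives in the same class at a rate $\varphi_n^2=\exp\{-\Theta((\log n)^{r/2})\}$. For $r=2$ her rate is polynomial, and without noise it is $n^{-1/2}$ up to logarithms. She suggests that the noisy rates are optimal, by analogy with Butucea's results for the convolution model [5]. Estimation over $\mathcal R(B,r,L)$ is studied in [2], and worst-case lower bounds for estimating the Wigner function are given in [6, 10]. Testing rates that depend on the null are familiar for directly observed densities [3].

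In quantum optics, certain pure states are certified by estimating a fidelity or a fidelity witness [1, 13]. An estimation error of order $n^{-1/2}$ then gives $\varphi_n^2$ of order $n^{-1/2}$. Closest in spirit to our construction, Bräuer et al. [4] certify a superposition of two Fock states by first constraining its photon numbers and then measuring a coherence. States supported on a fixed arithmetic progression of photon numbers underlie rotation-symmetric codes [9]. We also use the idea that a positive matrix is stably determined by a connected pattern of entries close to those of a rank-one matrix, as in Demanet and Jugnon [7].

We show that $\tau_{B,r}$ can be tested at the rate $\varphi_n^2=n^{-1+o(1)}$, with no assumption on the alternative and at every efficiency $0<\eta<1$. We also determine the order of the $o(1)$ term. The corresponding lower bound holds for every null in the class with regular tails. When $\eta<1/2$, it holds for every null in the class along a subsequence of sample sizes.

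## 3. Testing procedure and results

### 3.1. Moments

Put $U=Z^2/2$, $\beta=1/(2\eta)$ and $(k)_j=k(k-1)\cdots(k-j+1)$. If $\rho$ has finitely many nonzero entries, normal ordering gives
$$E_\rho[e^{\sqrt2tZ}\mid\Phi=\phi]=e^{\beta t^2}\operatorname{Tr}\big(\rho\,e^{te^{i\phi}\mathbf a^*}e^{te^{-i\phi}\mathbf a}\big).$$
Comparing coefficients yields a form of Richter's moment formula [12]:
$$\frac{E_\rho[(\sqrt2Z)^{2m+d}e^{id\Phi}]}{(2m+d)!}=\sum_{j=0}^m\frac{\beta^{m-j}}{(m-j)!}\,\frac{\operatorname{Tr}(\rho\,\mathbf a^{*j}\mathbf a^{j+d})}{j!\,(j+d)!}.\tag{1}$$

Let $P_k,E_k$ refer to the state $|k\rangle\langle k|$. As the phase is uniform, the law of $U$ under any $\rho$ is the mixture of its laws under the $P_k$, with weights $\rho_{k,k}$. Put $x^\flat=x-\sqrt x\log x$ and $W=\sum_kw(k)|k\rangle\langle k|$.

**Lemma 1.** *The following hold for large $x$.*

1. *For fixed $\varepsilon\in(0,1)$ and $k\le(1-\varepsilon)x$, we have $P_k[U\ge x]\le e^{-cx}$.*
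2. *For $k\ge x$, we have $P_k[U\ge x^\flat]\ge c/\sqrt x$.*
3. *If $6/5\le r<2$ and the integer $m$ satisfies $|m-2\alpha Bx^\alpha|\le5$, then*
$$E_WU^m\le e^{Cx^{r-1}}x^mw(x),\qquad P_W[U\ge x^\flat]\le e^{Cx^{r-1}}w(x).$$

*Proof.* By (1),
$$E_kU^m=4^{-m}\binom{2m}m\sum_{j=0}^m\binom mj\frac{m!}{j!}\beta^{m-j}(k)_j,$$
and hence
$$\frac{(k)_m}{2\sqrt m}\le E_kU^m\le(k+\beta m)^m .$$
Markov's inequality with $m=\lfloor\varepsilon x/2\beta\rfloor$ proves the first assertion. The Paley–Zygmund inequality for $U^m$, with $m=\lfloor\sqrt x\rfloor$, proves the second.

For the third, fix $\varepsilon$ so small that $(2\varepsilon)^m\le w(x)$. The indices $k\le\varepsilon x$ then contribute at most $Cx^mw(x)$. For $k>\varepsilon x$, we have $(k+\beta m)^m\le k^me^{Cx^{r-1}}$. Moreover, with $t=k/x$,
$$t^{m+2}w(k)/w(x)\le Ct^7\exp\{-2Bx^\alpha(t^\alpha-1-\log t^\alpha)\}\le C.$$
Summing over $k$ proves the moment bound, since powers of $x$ are absorbed by $e^{Cx^{r-1}}$. Markov's inequality gives the tail bound, because $m\log(x/x^\flat)=O(x^{r-1})$. □

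### 3.2. Testing procedure

We use the tests of Le Cam and Birgé; see [8, Section 7]. There is a universal $c>0$ with the following property. For any two laws $P,Q$ at Hellinger distance $h$, some test of $P$ against $Q$, based on $n$ independent observations, has error probability at most $e^{-cnh^2}$ under $P$ and under every law within distance $h/4$ of $Q$.

Let $\tau=\tau_{B,r}$, where we may assume $r\ge6/5$. Put $\delta_n^2=(\log n)^6/n$. Let $N_n$ be the least integer with $w(N_n)\le n^{-2}$, so that $N_n=O((\log n)^{5/3})$.

Take a $\delta_n/10$-net $\mathcal N_n$, for the distance $H$, of the states supported on $|0\rangle,\dots,|N_n\rangle$. Since $\sqrt{p_{AA^*}}=\|G_{y,\phi}^{1/2}A\|_2$ and $\int G_{y,\phi}\,dy=\mathbf 1$, any Hilbert–Schmidt operators $A_1,A_2$ satisfy
$$H(A_1A_1^*,A_2A_2^*)\le\|A_1-A_2\|_2.\tag{2}$$
We can therefore choose the net with $\log|\mathcal N_n|\le CN_n^2\log n=o(n\delta_n^2)$.

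Set $\Omega_n=1$ if either of the following occurs:

- some observation has $Z_\ell^2/2\ge N_n^\flat$;
- for some $\sigma\in\mathcal N_n$ with $H(\sigma,\tau)\ge\delta_n/2$, the test of $P_\tau$ against $P_\sigma$ rejects.

### 3.3. Properties of the null state

The upper bound rests on an almost Lipschitz stability estimate.

**Proposition 1.** *Let $6/5\le r<2$, $0<\eta<1$ and $\tau=\tau_{B,r}$. For all sufficiently small $\delta>0$ and every $\rho\in\mathcal Q$ with $H(\rho,\tau)\le\delta$,*
$$\|\rho-\tau\|_1\le\delta\exp\{C(\log(1/\delta))^{2-2/r}\}.$$

**Proposition 2.** *For $0<r<2$ and $0<\eta<1$, the state $\tau_{B,r}$ has regular tails.*

For the lower bound, let $\tau\in\mathcal R(B,r,L_0)$ be arbitrary. Fix a unit eigenvector $\psi$ of $\tau$ with eigenvalue $\lambda>0$, and put
$$J_\phi(u)=\int\frac{|\langle\psi,G_{y,\phi}u\rangle|^2}{p_\tau(y,\phi)}\,dy.$$
This controls the Fisher information for moving $\psi$ in the direction $u$.

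**Proposition 3.** *Let $0<r\le2$, $0<\eta<1$ and $\tau\in\mathcal R(B,r,L_0)$. Suppose that $\eta<1/2$ or that $\tau$ has regular tails. For each $\Lambda$ in some unbounded set $\mathcal L\subset[1,\infty)$, there is a unit vector $u$ such that*

1. *$J_\phi(u)\le e^{-c\Lambda^\kappa}$ for all $\phi$;*
2. *$\int p_u(y,\phi)\mathbb 1\{p_\tau(y,\phi)<e^{-C\Lambda}\}\,dy\le e^{-c\Lambda^\kappa}$ for all $\phi$;*
3. *$\langle k|u\rangle=0$ for $k>C\Lambda^{2/r}$.*

*If $\tau$ has regular tails, $\mathcal L$ meets $[t,2t]$ for every large $t$.*

### 3.4. Main results

**Theorem 1.** *Let $B>0$, $0<r<2$, $0<\eta<1$ and $\tau=\tau_{B,r}$. There is $C>0$ such that the test of Section 3.2 satisfies*
$$P_\tau[\Omega_n=1]+\sup_{\rho\in\mathcal Q,\ \|\rho-\tau\|_1\ge\varphi_n(C)}P_\rho[\Omega_n=0]\longrightarrow0.$$
*In particular, $\operatorname{Err}_n(\tau,\mathcal Q,\varphi_n(C))\to0$.*

**Theorem 2.** *Let $B>0$, $0<r\le2$, $0<\eta<1$, $\tau\in\mathcal R(B,r,L_0)$ and $L>L_0$.*

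1. *If $\tau$ has regular tails, then $\operatorname{Err}_n(\tau,\mathcal R(B,r,L),\varphi_n(c))\to1$ for some $c>0$.*
2. *If $\eta<1/2$, then, without any assumption on the tails, $\limsup_n\operatorname{Err}_n(\tau,\mathcal R(B,r,L),\varphi_n(c))=1$ for some $c>0$.*

Together with Proposition 2, these theorems give the following.

**Corollary 1.** *Let $0<r<2$, $L\ge1$ and $0<\eta<1$. The squared minimax separation rate at $\tau_{B,r}$ is $n^{-1}\exp\{\Theta((\log n)^{\kappa(r)})\}$, both against $\mathcal Q$ and against $\mathcal R(B,r,L)$.*

Thus $\varepsilon^{-2}\exp\{O((\log(1/\varepsilon))^{1/3})\}$ observations suffice to certify $\tau_{B,6/5}$ to trace distance $\varepsilon$, at any fixed efficiency in $(0,1)$. In contrast, Theorem 2 with $r=2$ shows that each state in [11, Table 1] requires $\varphi_n^2\ge n^{-1+c}$. These very smooth states are polynomially harder to test than $\tau_{B,6/5}$.

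The two terms in $\kappa$ have different origins. Consider a radius $R$ at which the null density is $e^{-\Lambda}$, with $\Lambda\asymp\log n$. Its logarithmic slope is of order $\Lambda/R\gtrsim\Lambda^{1-1/r}$, and the noise costs the exponential of the square of this slope. Also, only lines nearly tangent to the circle of radius $R$ carry information about a perturbation on that circle. This limited range of angles produces the exponent $1/3$.

We do not match the constants $c$ and $C$, and we leave open the lower bound for irregular tails when $\eta\ge1/2$. Our results do not address the least favourable null, and our test is not designed to be computationally efficient.

## 4. Proof

### 4.1. Proof of the Theorems

***Proof of Theorem 1.*** We may assume $r\ge6/5$, so that $\kappa=2-2/r$. As $\tau_{k,k}\le w(k)$, Lemma 1 bounds the first-type error by
$$n^{-1}e^{CN_n^{r-1}}+|\mathcal N_n|e^{-cn\delta_n^2}\longrightarrow0.$$

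For $C$ large, Proposition 1 shows that every alternative has $H(\rho,\tau)>\delta_n$. Put $t=\sum_{k>N_n}\rho_{k,k}$.

If $t\ge\delta_n^2/400$, Lemma 1 shows that the first rule fails to reject with probability at most $\exp(-cn\delta_n^2/\sqrt{N_n})\to0$.

Otherwise, by (2), the normalized truncation of $\rho$ is within Hellinger distance $2\sqrt t\le\delta_n/10$ of $\rho$. Some $\sigma\in\mathcal N_n$ therefore has $H(\rho,\sigma)\le\delta_n/5$ and $H(\sigma,\tau)\ge4\delta_n/5$. The corresponding test fails to reject with probability at most $e^{-cn\delta_n^2}$. □

***Proof of Theorem 2.*** Take $\Lambda\in\mathcal L$ large and $u$ from Proposition 3. Multiply $u$ by a phase so that $\operatorname{Re}\langle\psi,u\rangle=0$. By Cauchy–Schwarz, $|\langle\psi,u\rangle|^2\le J_\phi(u)=o(1)$. For small $\varepsilon$, define
$$\psi_\varepsilon=\frac{\psi+\varepsilon u}{\sqrt{1+\varepsilon^2}},\qquad \rho=\tau+\lambda\big(|\psi_\varepsilon\rangle\langle\psi_\varepsilon|-|\psi\rangle\langle\psi|\big).$$
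Then $\rho$ is a state and $\|\rho-\tau\|_2^2\ge\lambda^2\varepsilon^2$. Also,
$$p_\rho-p_\tau=\frac{\lambda}{1+\varepsilon^2}\big[2\varepsilon\operatorname{Re}\langle\psi,G_{y,\phi}u\rangle+\varepsilon^2(p_u-p_\psi)\big].$$

Where $p_\tau\ge e^{-C\Lambda}$, use $(\sqrt{p_\rho}-\sqrt{p_\tau})^2\le(p_\rho-p_\tau)^2/p_\tau$ and $p_u,p_\psi\le\|G\|_\infty$. Elsewhere, use
$$|\sqrt{p_\rho}-\sqrt{p_\tau}|\le|\sqrt{p_{\psi_\varepsilon}}-\sqrt{p_\psi}|\le\varepsilon\sqrt{p_u}+\varepsilon^2\sqrt{p_\psi}.$$
Properties 1 and 2 of $u$ give
$$H(\rho,\tau)^2\le C\big(\varepsilon^2e^{-c\Lambda^\kappa}+\varepsilon^4e^{C\Lambda}\big).$$

Let $C_1\Lambda\le\log n\le2C_1\Lambda$, with $C_1$ large and fixed, and take $\varepsilon^2=n^{-1}e^{c\Lambda^\kappa/2}$. Then $nH(\rho,\tau)^2\to0$, so the sum of the error probabilities of any test of $\tau$ against $\rho$ tends to at least one. Moreover, $\|\rho-\tau\|_2\ge\varphi_n(c')$ for some $c'>0$. This construction covers infinitely many $n$, and all large $n$ if the tails are regular.

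It remains to check that $\rho$ belongs to the class. Write $\psi_k=\langle k|\psi\rangle$. The bound $\lambda|\psi_j|^2\le\tau_{j,j}$ makes $(\psi_j)$ summable. The identity $\lambda\psi_k=\sum_j\tau_{k,j}\psi_j$ then gives $|\psi_k|\le Ce^{-Bk^{r/2}}$. Property 3 gives $|\langle k|u\rangle|\le e^{C\Lambda}e^{-Bk^{r/2}}$. Hence
$$|\rho_{j,k}-\tau_{j,k}|\le\varepsilon e^{C\Lambda}e^{-B(j+k)^{r/2}}.$$
For $C_1$ large, $\varepsilon e^{C\Lambda}\to0$, so eventually $\rho\in\mathcal R(B,r,L)$. □

### 4.2. Proof of the Propositions

***Proof of Proposition 1.*** Let $N$ be the least integer with $w(N)\le\delta^2$. Then $w(N)\asymp\delta^2$ and
$$K:=N^{r-1}\asymp(\log(1/\delta))^{2-2/r}.$$
Fixed powers of $N$ will be absorbed into $e^{CK}$.

*Step 1: truncation.* Every event $A$ satisfies $P_\rho[A]\le2P_\tau[A]+2\delta^2$. Taking $A=\{U\ge x^\flat\}$ and using Lemma 1, we get
$$\sum_{k\ge x}\rho_{k,k}\le e^{CK}w(x),\qquad 0\le x\le N.$$
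For bounded $x$ this inequality is trivial. It also holds for $\tau$.

Let $\Pi$ project onto $|0\rangle,\dots,|N\rangle$. Put $\rho'=\Pi\rho\Pi$, $\tau'=\Pi\tau\Pi$ and $\Delta=\rho'-\tau'$. By (2) and the inequality $\|\rho-\rho'\|_1\le2\|(\mathbf 1-\Pi)\rho^{1/2}\|_2$,
$$\|\rho-\rho'\|_1+\|\tau-\tau'\|_1+H(\rho',\tau')\le e^{CK}\delta .$$
It therefore suffices to bound $\Delta$. The diagonal entries of $\rho'$ and $\tau'$ are at most $e^{CK}w(k)$. By Cauchy–Schwarz, whenever $|f(Z,\Phi)|\le\bar f(U)$,
$$|E_\Delta f|\le e^{CK}\delta\,\big(E_W\bar f(U)^2\big)^{1/2}.\tag{3}$$

*Step 2: generating functions.* Put
$$\Gamma_d(z)=\sum_kz^k\sqrt{(k+d)_d}\;\Delta_{k+d,k},\qquad \chi=1+\beta(z-1),\qquad \zeta=\frac{z-1}\chi .$$
Note that $\Gamma_d^{(j)}(1)=\operatorname{Tr}(\Delta\,\mathbf a^{*j}\mathbf a^{j+d})$.

Apply (1) to $\Delta$, multiply by $(m+d)!\,\zeta^m$ and sum over $m$. For $z$ near $1$ this is legitimate, since $Z$ has Gaussian tails under $\rho'$ and $\tau'$. By the negative binomial series, the right side sums to $\chi^{d+1}\Gamma_d(z)$. On the left side, use
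$$\frac{m!\,(m+d)!}{(2m+d)!}=(2m+d+1)\int_0^1v^{m+d}(1-v)^m\,dv.$$
With $V=4v(1-v)U$, the result is
$$\Gamma_d(z)=E_\Delta\Big[e^{id\Phi}\int_0^1(\sqrt2Zv)^d\,\chi^{-d-1}(d+1+2\zeta V)e^{\zeta V}\,dv\Big].\tag{4}$$

The condition $\operatorname{Re}\zeta<0$ defines the disc $\mathcal D=\{|z-1+\eta|<\eta\}$. On compact subsets of $\mathcal D$, the integrand and its derivatives in $z$ are bounded by polynomials in $|Z|$. Thus (4) extends to $\mathcal D$ and can be differentiated there. By (3), for fixed $j,d$ and $z$ in a fixed compact subset of $\mathcal D$,
$$|\Gamma_d^{(j)}(z)|\le e^{CK}\delta.\tag{5}$$

*Step 3: isolating one entry.* The next lemma uses the gaps of $S$ and the positivity of $\rho'$.

**Lemma 2.** *Let $k_1,d\ge0$ be integers, $M=M(k_1)$ and $A\ge1$. Suppose that nonnegative weights $\omega_0,\omega_d$ satisfy $\omega_d(k)\le A\sqrt{\omega_0(k)\omega_0(k+d)}$ for $k_1\le k\le N$, and that*
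$$\Big|\sum_{k\ge k_1}\omega_{d'}(k)e^{i\nu k}\Delta_{k+d',k}\Big|\le T\qquad\text{for }d'\in\{0,d\},\ |\nu|\le4\pi/M.$$
*Then $\omega_d(k)|\Delta_{k+d,k}|\le2AM^3T$ for all $k\ge k_1$.*

*Proof.* Put $\nu_0=2\pi/M$. If $k\ge k_1$ and $M\nmid k$, then row and column $k$ of $\tau'$ vanish by (S1), and $1-\cos\nu_0k\ge8/M^2$. The hypothesis at $\nu=0,\pm\nu_0$ therefore gives
$$\sum_{k\ge k_1,\ M\nmid k}\omega_0(k)\rho'_{k,k}\le M^2T/4.$$
Let $I$ consist of the $k\ge k_1$ such that $M$ divides neither $k$ nor $k+d$. Since $|\rho'_{k+d,k}|^2\le\rho'_{k,k}\rho'_{k+d,k+d}$,
$$\sum_{k\in I}\omega_d(k)|\Delta_{k+d,k}|\le AM^2T/4 .$$

The remaining indices lie in the residue classes $0$ and $-d$ modulo $M$. Take $k_0\ge k_1$ in one class and $k'$ in the other, and set
$$\mathfrak m(k)=\frac1{\nu_0}\int_0^{\nu_0}e^{i\nu(k-k_0)}d\nu\;\cdot\;\frac{1-e^{i\nu_0(k-k')}}{1-e^{i\nu_0(k_0-k')}}.$$
Omit the second factor if the two classes coincide. Then $\mathfrak m(k_0)=1$, and $\mathfrak m$ vanishes at every other point of both classes. Also, $\mathfrak m$ is a superposition of the functions $e^{i\nu k}$, $0\le\nu\le2\nu_0$, of total variation at most $M$. Hence
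$$\omega_d(k_0)|\Delta_{k_0+d,k_0}|\le MT+AM^3T/4.\qquad\square$$

*Step 4: bounded indices.* Put $\mu(x)=\max_{i,k\le x}|\Delta_{i,k}|$. We show that, for each fixed $x_0$,
$$\mu(x_0)\le e^{CK}\delta.\tag{6}$$

Let $t=1-\eta/2$. Fix $j$ so large that $te^{i\nu}\in\mathcal D$ for $|\nu|\le4\pi/M(j)$. For fixed $d$, apply Lemma 2 with $k_1=j$ and $\omega_d(k)=(k)_j\sqrt{(k+d)_d}\,t^k$. Here $A$ is polynomial in $N$, and (5) allows $T=e^{CK}\delta$. Thus $t^k|\Delta_{k+d,k}|\le e^{CK}\delta$ for $k\ge j$.

Subtract these terms from $\Gamma_d$. By (5), the remaining polynomial, of degree less than $j$, has all its derivatives at $t$ bounded by $e^{CK}\delta$. Its coefficients satisfy a bound of the same form, which proves (6).

*Step 5: a band around the diagonal.* Let $x\le N$ be a large integer and $0\le d\le2x^{1-\alpha}$. We show that
$$|\Delta_{x+d,x}|\le\sqrt{w(x)}\,\big(e^{CK}\delta+w(x)\mu(x)\big).\tag{7}$$

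Put $h=\lfloor\alpha Bx^\alpha\rfloor$ and $j=h-\lceil d/2\rceil$. Since $d=o(h)$, we have $j\sim h$. Fix $\varepsilon>0$ so small that $(2\varepsilon)^{h/2}\le w(x)^2$. Let
$$k_1=\lceil\varepsilon x\rceil,\qquad M=M(k_1)\asymp x^{1-\alpha},\qquad t=1-C_0M^{-2}.$$
For $C_0$ large and fixed, $z_0=te^{i\nu}$ lies in $\mathcal D$ whenever $|\nu|\le4\pi/M$.

For each $V$, put $V_+=\max(V,\varepsilon x)$, and consider the disc of centre $z_0$ and radius $j/V_+\le C/M$. On this disc, $\chi=1+O(1/M)$, $|\chi|^{-d-1}\le C$ and $|\zeta|\le1$. As $\zeta'=\chi^{-2}$ and $\operatorname{Re}\zeta(z_0)<0$, we also have $V\operatorname{Re}\zeta\le j(1+C/M)$ there. Cauchy's estimate, Stirling's formula and $j/M\asymp x^{r-1}$ give
$$\big|\partial_z^j\big[\chi^{-d-1}(d+1+2\zeta V)e^{\zeta V}\big]_{z=z_0}\big|\le e^{Cx^{r-1}}(1+U/x)V_+^j.$$

Next, $|\sqrt2Zv|^d=(2v)^dU^{d/2}$, and
$$(2v)^d\big(4v(1-v)\big)^j\le e^{d(2v-1)-j(2v-1)^2}\le e^{d^2/4j}\le e^{Cx^{2-3\alpha}}\le e^{Cx^{r-1}}.$$
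The last inequality is where $r\ge6/5$ is needed. Also $2^d\varepsilon^j\le w(x)$. Using $V_+^j\le V^j+(\varepsilon x)^j$, we conclude that the $j$th derivative of the integrand in (4) is bounded by
$$e^{Cx^{r-1}}x^{j+d/2}(1+U/x)\big[(U/x)^{j+d/2}+w(x)\big].$$
Both $2j+d$ and $2j+d+2$ are within $5$ of $2\alpha Bx^\alpha$. Thus (3) and Lemma 1 yield
$$\Big|\sum_k\omega_d(k)e^{i\nu k}\Delta_{k+d,k}\Big|\le e^{CK}\delta\sqrt{w(x)},\qquad \omega_d(k):=\frac{(k)_j\sqrt{(k+d)_d}\;t^k}{x^{j+d/2}}.$$
This includes the case $d=0$, $j=h$.

For $k<k_1$, we have $\omega_d(k)\le(2\varepsilon)^{j+d/2}\le w(x)^2$. These indices contribute at most $xw(x)^2\mu(x)$ to the sum. For $k\ge k_1$,
$$\omega_d(k)=(k/x)^{j+d/2}\,t^k\,e^{O(x^{r-1})},\qquad j+d/2\in\{h-\tfrac12,h\}.$$
Lemma 2 therefore applies with
$$A=e^{Cx^{r-1}},\qquad T=e^{CK}\delta\sqrt{w(x)}+xw(x)^2\mu(x).$$
Finally, $\omega_d(x)\ge e^{-Cx^{r-1}}$, because $x/M^2\asymp x^{r-1}$. Since $r-1<\alpha$, this proves (7) for large $x$.

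*Step 6: completion.* Let $b$ be the maximum of $|\Delta_{x+d,x}|/\sqrt{w(x)}$ over $0\le x\le N$ and $0\le d\le\max(1,2x^{1-\alpha})$. Put
$$b_k=b/\sqrt{w(k)},\qquad g_k=|k\rangle/\sqrt{w(k)}.$$
For $1\le k\le N$, let $k^-$ be the largest element of $S$ below $k$. Define $f_k=g_k-g_{k^-}$ if $k\in S$, and $f_k=g_k$ otherwise. Then $\tau'f_k=0$.

By (S2), $|\langle g_i,\Delta g_l\rangle|\le b_k$ for $i,l\in\{k^-,k\}$. Hence $\langle f_k,\rho'f_k\rangle=\langle f_k,\Delta f_k\rangle\le4b_k$. Since $\rho'$ is positive and $b_k$ is nondecreasing,
$$|\langle f_i,\Delta f_l\rangle|=|\langle f_i,\rho'f_l\rangle|\le4b_k\qquad(1\le i,l\le k).$$

The vector $g_{l^-}-g_0$ is a sum of at most $l-1$ vectors $f_i$ with $i<l$, and $|\langle g_{l^-},\Delta f_l\rangle|\le2b_l$. It follows that $|\langle g_0,\Delta f_l\rangle|\le4kb_k$ for $l\le k$.

Each $g_i$ is a sum of some of $g_0,f_1,\dots,f_i$. So $|\langle g_i,\Delta g_k\rangle|\le13k^2b_k$ for $i\le k$ and $k\ge1$, which gives
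$$\mu(x)\le13x^2b\qquad(x\ge1).$$

Insert this bound into (7) for $x$ so large that $13x^2w(x)\le1/2$, and use (6) for the remaining $x$. We obtain $b\le e^{CK}\delta+b/2$. Therefore $\|\Delta\|_1\le(N+1)^2\mu(N)\le e^{CK}\delta$. □

***Proof of Proposition 2.*** Assume $r\ge6/5$ and put $x=y^2/2$. We show that $p_\tau(y,\phi)=w(x)^{1+o(1)}$ uniformly in $\phi$.

Split $\psi$ at photon number $(1-\varepsilon)x$. Bound the upper part by its norm, and apply Lemma 1(1) to each Fock component of the lower part. Letting $\varepsilon\to0$ gives
$$P_\tau[|Z|\ge y\mid\Phi=\phi]\le w(x)^{1+o(1)}.$$
Since $p_\tau(y,\phi)\le CP_\tau[Z\ge y-1\mid\Phi=\phi]$, the upper bound follows. If $\psi_\phi$ is the wave function of $\psi$ in the $\mathbf X_\phi$ representation, symmetry of the noise also gives
$$\int_{|q|\ge y}|\psi_\phi(q)|^2dq\le w(x)^{1+o(1)}.\tag{8}$$

For the lower bound, consider the coherent states
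$$e_\vartheta=\sum_k(e^{-x}x^k/k!)^{1/2}e^{ik\vartheta}|k\rangle,$$
in which $\mathbf X_\phi$ has law $\mathcal N(y\cos(\vartheta-\phi),1/2)$. The indices $k<x/2$ contribute $O(e^{-cx})$ to $\langle e_\vartheta,\psi\rangle$. By (S1), the remaining sum is $2\pi/M$-periodic in $\vartheta$, where $M=M(\lceil x/2\rceil)$. By (S2), it has a Fourier coefficient, with index $x+O(\sqrt x)$, of squared modulus $w(x)^{1+o(1)}$.

Hence some $\vartheta$ with $|\vartheta-\phi|\le\pi/M$ satisfies
$$|\langle e_\vartheta,\psi\rangle|\ge w(x)^{1/2+o(1)},\qquad y-y\cos(\vartheta-\phi)=O(y^{2r-3})=o(y^\alpha).$$

Compute this inner product in the $\mathbf X_\phi$ representation. Fix $\varepsilon>0$ and $\alpha<\alpha'<1$. The region $|q-y|>y^{\alpha'}$ contributes at most $e^{-cy^{2\alpha'}}$. By (8), the region $\varepsilon y^\alpha<|q-y|\le y^{\alpha'}$ contributes at most $e^{-c\varepsilon^2y^r}w(x)^{1/2+o(1)}$. Both contributions are negligible.

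Thus $|\psi_\phi|^2$ has mass at least $w(x)^{1+o(1)}$ within distance $\varepsilon y^\alpha$ of $y$. This gives
$$p_\tau(y,\phi)\ge e^{-\varepsilon^2y^r/2s^2}\,w(x)^{1+o(1)}.$$
Let $\varepsilon\to0$. □

***Proof of Proposition 3.*** Write $p=p_\tau$, so that $\lambda p_\psi\le p$. By Cauchy–Schwarz,
$$|\langle\psi,G_{y,\phi}u\rangle|^2/p(y,\phi)\le\lambda^{-1}p_u(y,\phi).\tag{9}$$
In particular, $\sqrt{J_\phi}$ is a seminorm bounded by $\lambda^{-1/2}\|\cdot\|$. We also use
$$G(q+h)^2\le Ce^{h^2/s^2}G(q).\tag{10}$$

*Step 1: an extremal line.* Put $A(y)=-\log\min_\phi p(y,\phi)$. For large $y$,
$$cy^r\le A(y)\le Cy^2.$$
The upper bound holds because the laws of $\mathbf X_\phi$ have bounded second moments. For the lower bound, $\min_\phi p(y,\phi)\le CP_\tau[Z\ge y-1]$, and Lemma 1(1) applies together with the decay of $\tau_{k,k}$.

Let $R$ maximize $A(y)y^{-r/4}$ on $[1,R_1]$, and put
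$$\Lambda=A(R),\qquad g=\frac{r\Lambda}{4R}.$$
As $R_1\to\infty$, both $R$ and $\Lambda$ tend to infinity, and
$$c\sqrt\Lambda\le R\le C\Lambda^{1/r},\qquad c\Lambda^{1-1/r}\le g\le C\sqrt\Lambda.\tag{11}$$
The set $\mathcal L$ consists of the sufficiently large values of $\Lambda$ so obtained. If the tails are regular, then $r\le\gamma\le2$, $R\sim R_1$ and $\Lambda\sim(\sup b)R_1^\gamma$. This proves the last assertion of the proposition.

Rotate phase space so that $p(R,0)=e^{-\Lambda}$. This does not change the moduli of Fock coefficients. The choice of $R$ and the concavity of $y^{r/4}$ give
$$p(y,\phi)\ge e^{-\Lambda+g(R-|y|)}\qquad(|y|\le R,\ \text{all }\phi).\tag{12}$$
For $|y|\le1$, this holds because the right side is at most $e^{-\Lambda/2}$. By (10) and Jensen's inequality, we also have
$$p(y,\phi)\ge e^{-C\Lambda}\qquad(|y|\le R+3\sqrt\Lambda).\tag{13}$$

*Step 2: Gaussian packets.* For $z=(z_1,z_2)\in\mathbb R^2$, put $z_\phi=z_1\cos\phi+z_2\sin\phi$ and
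$$v_z(q)=(2\pi\sigma^2)^{-1/4}e^{-(q-z_1)^2/4\sigma^2+iz_2q}.$$
In this state, $\mathbf X_\phi$ is Gaussian with mean $z_\phi$ and variance $\sigma^2\cos^2\phi+\sin^2\phi/(4\sigma^2)$.

If $\eta<1/2$, take $\sigma^2=1/2<s^2$ and call every angle *admissible*. If $\eta\ge1/2$, take $\sigma^2=s^2/4$ and call $\phi$ admissible when $|\sin\phi|\le s^2/2$. At admissible angles, the variance is bounded by a constant smaller than $s^2$. Cauchy–Schwarz then gives, for every $y$,
$$|\langle\psi,v_z\rangle|^2\le p_\psi(y,\phi)\,\|G_{y,\phi}^{-1/2}v_z\|^2\le Ce^{C(y-z_\phi)^2}p(y,\phi).\tag{14}$$
At every angle, Fourier inversion of $G$ gives
$$|\langle\psi,G_{y,\phi}v_z\rangle|\le\int e^{-s^2t^2/2}|\langle\psi,v_{z(t)}\rangle|\,dt,\qquad z(t)=z+t(-\sin\phi,\cos\phi).\tag{15}$$

It suffices to obtain property 1 for a unit vector $u=\sum_zc_zv_z$ with $\sum|c_z|\le\Lambda$ and all $|z|\le R+2\sqrt\Lambda$. Indeed, property 2 then follows from (13) and Gaussian tail bounds. Also, $\langle v_z,e^{c\mathbf N}v_z\rangle\le Ce^{C|z|^2}$ for some $c>0$. Truncating $u$ at $CR^2\le C\Lambda^{2/r}$ photons and normalizing therefore changes it by at most $e^{-c\Lambda}$ in norm. This gives property 3 and preserves the other two, after decreasing $c$.

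*Step 3: regular tails with $\gamma=2$.* Here $\Lambda\asymp R^2$. Take $u=v_{(R,0)}$ and split $J_\phi(u)$ into three regions.

- For $|y|>2R$, (9) gives a contribution of at most $e^{-cR^2}$.
- For $|y|\le\varepsilon R$, split (15) at $|t|=R/2$. On the inner part, use (14) at angle $0$ and point $z_1(t)\ge R/2$. The numerator is then at most $e^{-cR^2}$, whereas $p(y,\phi)\ge ce^{-C\varepsilon^2R^2}$. Fix $\varepsilon$ small.
- For $\varepsilon R\le|y|\le2R$, put $y'=y+\varepsilon'R\operatorname{sign}y$. By (10), the numerator is at most $\|G_{y,\phi}\psi\|^2\le Ce^{\varepsilon'^2R^2/s^2}p(y',\phi)$. Regularity gives $p(y',\phi)/p(y,\phi)\le e^{-c\varepsilon\varepsilon'R^2+o(R^2)}$. Fix $\varepsilon'$ much smaller than $\varepsilon$.

Thus $J_\phi(u)\le e^{-c\Lambda}$, as required. From now on, either $\eta<1/2$ or the tails are regular with $\gamma<2$.

*Step 4: a bound for one packet.* Suppose that $x\ge1$, $|z_1-R|\le2x\le\sqrt\Lambda$ and $|z_2|\le\sqrt\Lambda$. We claim that, if $D\ge0$ and $|z_\phi|+x\le R-D$, then
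$$J_\phi(v_z)\le C_0\big(e^{-cx^2}+e^{C_0x^2-gD}\big).\tag{16}$$

First let $\phi$ be admissible. By (9), the region $|y-z_\phi|>x$ contributes at most $Ce^{-cx^2}$. For $|y-z_\phi|\le x$, split (15) at $|t|=C'x$.

On the outer part, use (14) at $(y,\phi)$, noting that $z(t)_\phi=z_\phi$. For $C'$ large, this part is at most $Ce^{-x^2}\sqrt{p(y,\phi)}$. On the inner part, use (14) at $(R,0)$ and then (12). This part is at most
$$Ce^{Cx^2-\Lambda/2}\le Ce^{Cx^2-gD/2}\sqrt{p(y,\phi)}.$$
Squaring and integrating proves (16).

If $\phi$ is not admissible, the tails are regular with $\gamma<2$, so $\sqrt\Lambda=o(R)$. Fix $\gamma/2<\gamma'<1$. For $|t|\le R^{\gamma'}$, we have $z_1(t)\sim R$. Regularity and (14) give
$$|\langle\psi,v_{z(t)}\rangle|^2\le Cp(z_1(t),0)=e^{-\Lambda+o(\Lambda)}.$$
Larger $|t|$ contribute negligibly to (15). Hence $|\langle\psi,G_{y,\phi}v_z\rangle|^2\le e^{-\Lambda+o(\Lambda)}$.

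Since $|\sin\phi|>s^2/2$, we have $|z_\phi|\le(1-2c_1)R$ for a constant $c_1>0$. On $|y-z_\phi|\le c_1R$, (12) gives $p(y,\phi)\ge e^{-\Lambda+c_1r\Lambda/4}$. Using (9) elsewhere, we get $J_\phi(v_z)\le e^{-c\Lambda}$, which implies (16).

We finish by distinguishing two cases. The small constant $\varepsilon_0>0$ is fixed in Step 6.

*Step 5: the case $g\ge\varepsilon_0\Lambda^{1/6}$.* Take $x=\varepsilon_1g$ and $u=v_{(R-2x,0)}$, with $\varepsilon_1>0$ small and fixed. By (11), we can apply (16) with $D=x$ at every angle. Hence $J_\phi(u)\le Ce^{-cg^2}$. By (11) and the assumption on $g$, we have $g^2\ge c\Lambda^\kappa$, which proves property 1.

*Step 6: the case $g<\varepsilon_0\Lambda^{1/6}$.* Put $x=\varepsilon_0\Lambda^{1/6}$. By (11), $\Lambda^\kappa=O(x^2)$, so it suffices to obtain $J_\phi(u)\le e^{-cx^2}$. For a large constant $T$, let
$$\theta=Tx/\sqrt\Lambda,\qquad \ell=x/\theta=\sqrt\Lambda/T,\qquad \mathcal B=\{|z_1-R|\le x,\ |z_2|\le\ell\}.$$

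Take the points of $\mathcal B$ on a square lattice of large fixed mesh, and let $\mathcal V$ be the span of their packets. Since $|\langle v_z,v_{z'}\rangle|\le e^{-c|z-z'|^2}$, their Gram matrix is at least $\frac12\mathbf 1$. Thus
$$\dim\mathcal V\ge cx\ell=\frac{cx^4}{T\varepsilon_0^3},\tag{17}$$
with $c$ independent of $\varepsilon_0$. Every unit vector $u=\sum c_zv_z$ in $\mathcal V$ has $\sum|c_z|\le\Lambda$.

Because $g<x$, we have $R\theta^2\ge rT^2x/4$. Choose $T$, independently of $\varepsilon_0$, with $rT^2\ge\max(48,16(C_0+1))$. For $z\in\mathcal B$ and $|\sin\phi|\ge\theta$,
$$|z_\phi|+x\le R|\cos\phi|+2x+\ell|\sin\phi|\le R-\Big(\frac R2-\frac{3x}{\theta^2}\Big)\sin^2\phi\le R-\frac{R\theta^2}4.$$
Since $gR\theta^2/4=rT^2x^2/16$, (16) and the triangle inequality give $J_\phi(u)\le e^{-cx^2}$ at these angles, for every unit $u\in\mathcal V$.

As $J_{\phi+\pi}=J_\phi$, only $|\phi|\le2\theta$ remains. Write $y=R\cos\phi+h$. For $z\in\mathcal B$, we have $|z_\phi-R\cos\phi|\le3x$. By (9), the region $|h|>4x$ therefore contributes at most $e^{-cx^2}$.

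Let $p_*$ be the minimum of $p(R\cos\phi+h,\phi)$ on the rectangle $|h|\le4x$, $|\phi|\le2\theta$, attained at $(h_*,\phi_*)$. Put $\omega=\phi-\phi_*$ and
$$F_u(h,\omega)=\langle\psi,G_{R\cos\phi+h,\phi}\,u\rangle.$$

Translate phase space by $(-R,0)$ and rotate it so that $\phi_*$ becomes the angle $0$. In these coordinates, Fourier inversion and the Weyl relations give
$$F_u(h,\omega)=\frac1{\sqrt{2\pi}}\iint\overline{\psi(q)}\,\hat u(\xi)\,e^{iq\xi}\,G^{(\omega)}(h-q\cos\omega-\xi\sin\omega)\,dq\,d\xi,$$
where $G^{(\omega)}$ is the centred Gaussian density with complex variance $s^2-i\sin\omega\cos\omega$. Since $\theta\to0$, on the complex polydisc $|h|\le12x$, $|\omega|\le12\theta$ we have
$$|G^{(\omega)}(h-q\cos\omega-\xi\sin\omega)|\le C\exp\Big\{-\frac{(q-h_*)^2}{3s^2}+Cx^2+C\theta^2\xi^2\Big\}.$$

Cauchy–Schwarz and $\lambda p_\psi\le p$ give
$$\int|\psi(q)|e^{-(q-h_*)^2/3s^2}dq\le C\sqrt{p_*}.$$
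In the new coordinates, each $|\hat v_z|^2$ is a Gaussian density with bounded variance and mean at most $2\ell$ in modulus. As $\theta\ell=x$, it follows that $\int|\hat u(\xi)|e^{C\theta^2\xi^2}d\xi\le e^{Cx^2}$. Thus $F_u$ is holomorphic on the polydisc and, for large $\Lambda$,
$$|F_u|\le e^{C_2x^2}\sqrt{p_*},$$
where $C_2$ does not depend on $\varepsilon_0$ or on the unit vector $u\in\mathcal V$.

Let $m=\lceil(C_2+1)x^2\rceil$. Require all Taylor coefficients of $F_u$ at the origin of total degree less than $m$ to vanish. These are at most $m^2$ linear conditions on $u$. By (17), we can fix $\varepsilon_0$ so small that some unit vector in $\mathcal V$ satisfies them.

The Schwarz lemma on complex lines through the origin now gives
$$|F_u(h,\omega)|\le3^{-m}e^{C_2x^2}\sqrt{p_*}\le e^{-x^2}\sqrt{p_*}\qquad(|h|\le4x,\ |\omega|\le4\theta).$$
The remaining contribution to $J_\phi(u)$ is therefore at most $8xe^{-2x^2}$. This proves property 1 and completes the proof. □

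## References

[1] Aolita, L., Gogolin, C., Kliesch, M. and Eisert, J. (2015). Reliable quantum certification of photonic state preparations. *Nat. Commun.* **6** 8498.

[2] Aubry, J.-M., Butucea, C. and Méziani, K. (2009). State estimation in quantum homodyne tomography with noisy data. *Inverse Problems* **25** 015003.

[3] Balakrishnan, S. and Wasserman, L. (2019). Hypothesis testing for densities and high-dimensional multinomials: sharp local minimax rates. *Ann. Statist.* **47** 1893–1927.

[4] Bräuer, Š., Provazník, J., Matulík, M., Marek, P. and Fiurášek, J. (2026). Moment-constrained certification of bosonic superposition states. arXiv:2612.30100.

[5] Butucea, C. (2007). Goodness-of-fit testing and quadratic functional estimation from indirect observations. *Ann. Statist.* **35** 1907–1930.

[6] Butucea, C., Guţă, M. and Artiles, L. (2007). Minimax and adaptive estimation of the Wigner function in quantum homodyne tomography with noisy data. *Ann. Statist.* **35** 465–494.

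[7] Demanet, L. and Jugnon, V. (2017). Convex recovery from interferometric measurements. *IEEE Trans. Comput. Imaging* **3** 282–295.

[8] Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28** 500–531.

[9] Grimsmo, A. L., Combes, J. and Baragiola, B. Q. (2020). Quantum computing with rotation-symmetric bosonic codes. *Phys. Rev. X* **10** 011058.

[10] Lounici, K., Méziani, K. and Peyré, G. (2018). Adaptive sup-norm estimation of the Wigner function in noisy quantum homodyne tomography. *Ann. Statist.* **46** 1318–1351.

[11] Méziani, K. (2008). Nonparametric goodness-of fit testing in quantum homodyne tomography with noisy data. *Electron. J. Statist.* **2** 1195–1223.

[12] Richter, Th. (1996). Determination of field correlation functions from measured quadrature component distributions. *Phys. Rev. A* **53** 1197.

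[13] Upreti, V. and Chabaud, U. (2024). An efficient quantum state verification framework and its application to bosonic systems. arXiv:2411.04688.
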